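# Optimal Recourse for the Spanning Converging Forests of an Evolving Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The forest matrix of a digraph is commonly estimated from uniformly random spanning converging forests. In this paper, we ask how many arcs of such a forest must change when the digraph changes, if the forest is to remain exactly uniform. For static digraphs, we prove a covariance identity that expresses the effect of conditioning on a root through single-arc differences. From it we derive update algorithms that preserve uniformity under arc insertions and deletions. On a digraph with $n$ nodes, they change $O(n^{1/3})$ arcs in expectation for one update, and $O(n^{1/3}k^{2/3})$ arcs for a batch of $k\le n$ updates. The cost of an update is controlled by the cube root of one column sum of the forest matrix, so it is constant on undirected graphs. Finally, we show that both bounds are optimal up to constant factors, even for algorithms with unlimited time and memory.

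## 1 Introduction

The forest matrix $\Omega=(I+L)^{-1}$ of a digraph with Laplacian $L$ measures proximity between nodes [5] and determines the equilibrium of Friedkin–Johnsen opinion dynamics [16]. Its entry $\omega_{ij}$ is the probability that node $i$ has root $j$ in a uniform spanning converging forest. Wilson's algorithm draws such a forest in $O(n)$ expected time [16, 20], which makes forest sampling a standard way to estimate $\Omega$.

Sun, Zhou and Zhang [19] carried this approach to evolving graphs. They keep a list of forests, and an update edits at most one arc of each. The probabilities are then rebalanced by duplicating forests and pruning the list, so the samples lose their independence. For example, suppose that an arc between two otherwise isolated nodes is inserted and deleted repeatedly. Every insertion doubles the list, and pruning eventually leaves only copies of one initial forest.

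One would prefer to repair each forest separately. This raises the question studied here: *how many arcs of a uniform forest must change so that it is again exactly uniform after an update?* For spanning trees of undirected graphs, one exchange of unoriented edges suffices, by a theorem of Feder and Mihail [8]. Their argument uses matroid structure and negative correlation, which directed forests lack. For general digraphs, we know of no earlier bound below the $O(n)$ of resampling, and of no superconstant lower bound.

We show that the answer is $\Theta(n^{1/3})$. Our contributions are as follows.

(i) For static digraphs, we give an exact formula for the covariance between a root indicator and an arbitrary function of the forest. It yields an optimal monotone coupling, whose cost we bound by a cube root.

(ii) For evolving digraphs, we give polynomial-time algorithms that keep a forest exactly uniform. With at most $m$ arcs and out-degrees at most $d_{\max}$, one update changes
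$$O\big(\min\{n^{1/3},\,m^{1/5},\,d_{\max}^{1/2}\}\big)$$
arcs in expectation. A batch of $k\le n$ updates changes $O(n^{1/3}k^{2/3})$ arcs. On undirected graphs an update changes $O(1)$ arcs in expectation, even when reversals are counted.

(iii) We prove matching lower bounds in all of these parameters. They hold for every algorithm whose forest contains each arc with the correct probability.

The optimality concerns the number of changed arcs. Our algorithms solve linear systems and are not faster than resampling.

## 2 Related Work

This section places our results among three lines of work.

The first is forest sampling for $\Omega$. It rests on the matrix-forest theorem [5], and has been applied to column sums [16], diagonal entries [17] and signed graphs [18]. The closest work is [19]. We use its root estimator and its bijection between forests that contain a new arc and forests to which that arc can be added.

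The second concerns couplings of random forests. The Feder–Mihail theorem extends to determinantal measures with Hermitian kernels [12] and to strongly Rayleigh measures [13]. For digraphs, Avena and Gaudillière [2] proved a transfer current theorem, which gives the joint probabilities of arcs. They also coupled the forest measures of a fixed digraph across killing rates. Adding an arc at a root and breaking the resulting cycle is a classical move [1, 2]; see [10] for a related undirected dynamics. We choose the arcs according to a column of $\Omega$, so that these moves carry one distribution to another.

The third concerns samples under changes of the input. Stored random walks are repaired in [3, 11, 14], and samples from graphical models in [9]. Wasserstein distances between nearby Gibbs distributions are studied as coupling independence [6] and as sensitivity [21]. Recourse for maximum, rather than random, arborescence forests is considered in [7].

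## 3 Preliminaries

This section fixes the notation and records the facts used later.

### 3.1 Graph and Laplacian Matrix

Our main results concern unweighted simple digraphs. Batch updates pass through fractional weights, so we allow a digraph $\mathcal G=(V,E)$ on $n$ nodes to have weights $a_{xy}\in[0,1]$. Here $a_{xx}=0$ and $E=\{(x,y):a_{xy}>0\}$. The out-degree of $x$ is $d_x=\sum_y a_{xy}$, and the Laplacian is $L=\mathrm{diag}(d_x)-(a_{xy})$.

Throughout, $m\ge1$ and $d_{\max}\ge1$ are upper bounds on the number of arcs and on the out-degrees. We write $\mathbb I\{\cdot\}$ for an indicator, $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

For a set $S$ of arcs, $a(S)$ is the product of its weights. The sets $S+f$ and $S-f$ result from adding and removing the arc $f$. We write $i\leadsto_S x$ if $x$ can be reached from $i$ along arcs of $S$, including the case $x=i$.

### 3.2 Spanning Converging Forests and Forest Matrix

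A *spanning converging forest*, or simply a forest, is a set $\phi\subseteq E$ with no directed cycle and at most one arc leaving each node. Nodes with no leaving arc are *roots*, and $r_\phi(i)$ is the root reached from $i$. Let $\mu(\phi)=a(\phi)/Z$, where $Z$ is the total weight of all forests. For unweighted digraphs, $\mu$ is uniform. Expectations and covariances of functions of a forest refer to $\mu$.

Following [19], let $\widehat\omega_{ij}(\phi)=\mathbb I\{r_\phi(i)=j\}$. The matrix-forest theorem [5] states that $I+L$ is invertible and that the entries of $\Omega=(I+L)^{-1}$ are $\omega_{ij}=\mathbb E\,\widehat\omega_{ij}$. Hence $\Omega$ is row stochastic, $\omega_{ij}\le\omega_{jj}$, and $\omega_{jj}>0$. The relations $(I+L)\Omega=I$ and $\Omega(I+L)=I$ read

$$\sum_y a_{xy}(\omega_{yj}-\omega_{xj})=\omega_{xj}-\mathbb I\{x=j\},\tag{1}$$

$$\sum_x\omega_{ix}a_{xy}=(1+d_y)\,\omega_{iy}-\mathbb I\{i=y\}.\tag{2}$$

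For $i=y=j$, the left side of (2) is at most $1-\omega_{jj}$. This gives the known bound [16]

$$\omega_{jj}\le \frac{2}{2+d_j}.\tag{3}$$

Let $c_j=\sum_i\omega_{ij}$ and $N_j=c_j/\omega_{jj}$. Thus $N_j\in[1,n]$ is the expected size of the tree of $j$, given that $j$ is a root. We have $\sum_jc_j=n$, and $c_j=1$ in undirected graphs because $\Omega$ is then symmetric.

An *extension* is a pair $(\phi,f)$ in which $\phi$ is a forest and $f=(x,y)\in E$ leaves a root $x$ of $\phi$. It produces the set $S=\phi+f$. Either $S$ is a forest, or it has exactly one directed cycle $C$, in which case we call it *unicyclic*. Two facts follow from the definitions.

* **(E1)** The extensions producing a forest $S$ are the pairs $(S-f,f)$ with $f\in S$. Those producing a unicyclic $S$ are the pairs $(S-f,f)$ with $f\in C$.
* **(E2)** For an extension as above, the statements $r_\phi(i)=x$, $i\leadsto_\phi x$ and $i\leadsto_S x$ are equivalent. In a unicyclic set, $i$ reaches either all nodes of $C$ or none.

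### 3.3 Recourse

The *recourse* of replacing $\phi$ by $\phi'$ is the size $|\phi\triangle\phi'|$ of their symmetric difference. For any jointly distributed $\phi$ and $\phi'$,

$$\mathbb E|\phi\triangle\phi'|\ \ge\ \sum_f\big|\mathbb P(f\in\phi')-\mathbb P(f\in\phi)\big|.\tag{4}$$

We call the right side the *marginal distance* of the two distributions. Equality holds if every arc is either almost surely not gained or almost surely not lost.

## 4 Influence of a Root on the Forest for Digraphs

In this section the digraph is fixed. We determine how conditioning on $r_\phi(i)=j$ affects the whole forest, and then bound the size of the effect.

### 4.1 A Covariance Identity

For a function $F$ on subsets of $E$, write $\nabla_fF(\phi)=F(\phi+f)-F(\phi)$.

**Theorem 4.1.** *For all nodes $i,j$ and every real function $F$ on subsets of $E$,*

$$\mathrm{Cov}(F,\widehat\omega_{ij})=\frac1Z\sum_{(\phi,f)}a(\phi+f)\,\mathbb I\{r_\phi(i)=x\}\,(\omega_{yj}-\omega_{xj})\,\nabla_fF(\phi),\tag{5}$$

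*where the sum runs over all extensions and $f=(x,y)$.*

*Proof.* We compute the coefficient of $F(S)$ on the right side, in units of $a(S)/Z$.

Suppose that $S$ is unicyclic. By (E1) and (E2), the coefficient is zero if $i$ does not reach $C$. Otherwise it is $\sum_{(x,y)\in C}(\omega_{yj}-\omega_{xj})$, which is also zero.

Suppose that $S$ is a forest, and let $r=r_S(i)$. The extensions producing $S$ contribute the sum of $\omega_{yj}-\omega_{xj}$ along the path from $i$ to $r$, which is $\omega_{rj}-\omega_{ij}$. By (1), the extensions $(S,f)$ contribute
$$-\sum_ya_{ry}(\omega_{yj}-\omega_{rj})=\mathbb I\{r=j\}-\omega_{rj}.$$
The total is $\widehat\omega_{ij}(S)-\omega_{ij}$, as on the left side. ∎

Taking $F$ to be the indicator of one arc gives

$$\mathrm{Cov}\big(\mathbb I\{(x,y)\in\phi\},\widehat\omega_{ij}\big)=\omega_{ix}\,a_{xy}\,(\omega_{yj}-\omega_{xj}).\tag{6}$$

This special case is a formula of transfer current type, as in [2]. We denote the sum of its absolute values by

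$$T_{ij}=\sum_{x,y}\omega_{ix}\,a_{xy}\,|\omega_{yj}-\omega_{xj}|.$$

### 4.2 An Optimal Monotone Coupling

Fix $j$. Call an arc $(x,y)$ *ascending* if $\omega_{yj}>\omega_{xj}$, and *descending* if $\omega_{yj}<\omega_{xj}$. These signs give a directed counterpart of the Feder–Mihail coupling.

**Corollary 4.2.** *Let $\omega_{ij}>0$, and let $\mu'$ be $\mu$ conditioned on $r_\phi(i)=j$. There is a coupling of $\phi\sim\mu$ and $\phi'\sim\mu'$ in which all arcs of $\phi'\setminus\phi$ are ascending and all arcs of $\phi\setminus\phi'$ are descending. Its expected recourse is $T_{ij}/\omega_{ij}$, the minimum over all couplings.*

*Proof.* Write $S\preceq S'$ if all arcs of $S'\setminus S$ are ascending and all arcs of $S\setminus S'$ are descending. This is a partial order on the subsets of $E$. If $F$ is nondecreasing in this order, every term of (5) is nonnegative. Hence
$$\mathbb E_{\mu'}F-\mathbb E_\mu F=\mathrm{Cov}(F,\widehat\omega_{ij})/\omega_{ij}\ge0.$$
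Strassen's theorem [15] states that, on a finite partially ordered set, this inequality for all nondecreasing $F$ implies a coupling with $\phi\preceq\phi'$. Such a coupling attains equality in (4). By (6), the marginal distance is $T_{ij}/\omega_{ij}$. ∎

### 4.3 The Cube-Root Bound

To bound $T_{ij}$, fix $i,j$ and put
$$g_x=\omega_{xj}/\omega_{jj}\in[0,1],\qquad q_{xy}=\omega_{ix}a_{xy}.$$
Then $g_j=1$, $\sum_xg_x=N_j$, and $T_{ij}/\omega_{jj}=\sum_{x,y} q_{xy}|g_y-g_x|$. The next lemma is a discrete form of the usual quadratic variation and local time bounds for martingales.

**Lemma 4.3.** *We have $\sum_{x,y}q_{xy}(g_y-g_x)^2\le1$. Moreover, for every $\theta\in(0,1)$,*

$$\sum_{x:\,g_x\le\theta}\sum_yq_{xy}(g_y-\theta)_++\sum_{x:\,g_x>\theta}\sum_yq_{xy}(\theta-g_y)_+\le\theta.\tag{7}$$

*Proof.* Let $\psi$ be convex with $\psi(0)=0$, and let $\psi'$ be a choice of subgradients. Put $\beta_{xy}=\psi(g_y)-\psi(g_x)-\psi'(g_x)(g_y-g_x)$. By (1),
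$$\sum_ya_{xy}\beta_{xy}=-\big((I+L)\psi(g)\big)_x+\big[\psi(g_x)-g_x\psi'(g_x)\big]+\frac{\psi'(1)}{\omega_{jj}}\,\mathbb I\{x=j\}.$$
By convexity, the bracket is at most $\psi(0)=0$. Multiplying by $\omega_{ix}$ and summing over $x$ gives
$$\sum_{x,y}q_{xy}\beta_{xy}\le\psi'(1)g_i-\psi(g_i).$$

For $\psi(z)=z^2$, we have $\beta_{xy}=(g_y-g_x)^2$, and the right side is $2g_i-g_i^2\le1$. For $\psi(z)=(z-\theta)_+$ and $\psi'(z)=\mathbb I\{z>\theta\}$, the left side is that of (7), and the right side is $\min\{g_i,\theta\}$. ∎

We now cut the range of $g$ into cells. The first bound of the lemma handles arcs that stay in a cell, and the second handles arcs that leave it.

**Theorem 4.4.** *Let $\Gamma_j=\min\{N_j^{1/3},\,m^{1/5},\,d_{\max}^{1/2}\}$. Then $T_{ij}\le12\,\omega_{jj}\Gamma_j$ for all $i,j$.*

*Proof.* Fix an integer $h\ge1$. Call a node $y$ *heavy* if $d_y>h$, and let $N(h)$ be the sum of $g_y$ over heavy nodes. We first prove

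$$T_{ij}/\omega_{jj}\le4+2\sqrt{2h}+4N(h)/h.\tag{8}$$

*Cells.* List the values of $g$ at heavy nodes as $z_1\ge z_2\ge\cdots$. The points $0,1,z_h,z_{2h},\dots$ cut $[0,1]$ into closed intervals of positive length, called cells. The interior of a cell contains the values of at most $h-1$ heavy nodes. Since $hz_{\ell h}\le z_{(\ell-1)h+1}+\dots+z_{\ell h}$, the cut points sum to at most $1+N(h)/h$. The midpoints of the cells therefore sum to at most $\frac12+N(h)/h$.

*Selected arcs.* Assign to each node $x$ a cell containing $g_x$, and let $\theta_x$ be its midpoint. If $g_x\le\theta_x$, select the ascending arcs leaving $x$. Otherwise select the descending arcs leaving $x$.

Let $U_x$ and $D_x$ be the sums of $a_{xy}|g_y-g_x|$ over the ascending and the descending arcs leaving $x$. By (1), $U_x-D_x=g_x-\mathbb I\{x=j\}/\omega_{jj}$, so $\sum_x\omega_{ix}|U_x-D_x|\le1+g_i\le2$. Since $U_x+D_x=|U_x-D_x|+2\min\{U_x,D_x\}$, we obtain

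$$T_{ij}/\omega_{jj}\le2+2\sum_{(x,y)\text{ selected}}q_{xy}|g_y-g_x|.\tag{9}$$

Call a selected arc $(x,y)$ *short* if $g_y$ lies in the interior of the cell of $x$, and *long* otherwise.

*Long arcs.* A long arc starts in one half of its cell, and ends at or beyond the far endpoint of the other half. Thus $|g_y-g_x|\le2|g_y-\theta_x|$, and $q_{xy}|g_y-\theta_x|$ is a term of (7) with $\theta=\theta_x$. Summing (7) over all midpoints shows that long arcs contribute at most $1+2N(h)/h$ to the sum in (9).

*Short arcs.* Each node has at most $h-1$ short arcs to heavy nodes. Since $a_{xy}\le1$ and $\sum_x\omega_{ix}=1$, these arcs have total $q$-weight at most $h-1$. By (2), the arcs entering all other nodes have total $q$-weight at most
$$\sum_{y:\,d_y\le h}(1+d_y)\omega_{iy}\le h+1.$$
By the Cauchy–Schwarz inequality and Lemma 4.3, short arcs contribute at most $\sqrt{2h}$ to the sum in (9). This proves (8).

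*Choice of $h$.* For any $X\ge1$, taking $h=\lceil X^2\rceil\le2X^2$ bounds the right side of (8) by $8X+4N(h)/h$. It remains to check that $N(h)/h\le X$ in three cases.

* For $X=N_j^{1/3}$, use $N(h)\le N_j$.
* For $X=m^{1/5}$, there are at most $m/h$ heavy nodes, so $N(h)\le m/h$.
* For $X=d_{\max}^{1/2}$, no node is heavy. ∎

## 5 Exact Update of Forests for Evolving Graphs

We now turn Theorem 4.1 into update algorithms and use Theorem 4.4 to bound their recourse.

### 5.1 Problem Statement

An unweighted digraph undergoes a sequence of arc insertions and deletions, chosen independently of the algorithm's randomness. We start with a uniform forest. After every update it must be uniform in the current digraph, and the expected recourse should be small. If $l$ forests are repaired independently, they remain independent, so the static analysis of the estimators in [19] applies at every time.

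We treat a slightly more general step. Let $\mathcal G^+$ be obtained from $\mathcal G$ by raising the weight of $e=(u,v)$ from $a_e\ge0$ to $a_e+\eta\le1$, where $\eta>0$. Let $\mu^+$ be its forest distribution. Symbols without a plus sign always refer to the smaller digraph $\mathcal G$. An ordinary update has $a_e=0$ and $\eta=1$.

Put
$$\chi=\widehat\omega_{uu}-\widehat\omega_{vu},\qquad p=\mathbb E\chi=\omega_{uu}-\omega_{vu},\qquad \tau=\frac{\eta}{1+\eta p}.$$
The function $\chi$ is the indicator that $u$ is a root and $r_\phi(v)\ne u$. The map $\phi\mapsto\phi+e$ is a bijection from the forests with $\chi=1$ to the forests of $\mathcal G^+$ that contain $e$ [19, Lemma 5.1]. Define

$$\widetilde\mu=\frac{1+\eta\chi}{1+\eta p}\,\mu=\big(1+\tau(\chi-p)\big)\mu.\tag{10}$$

Passing between $\widetilde\mu$ and $\mu^+$ will involve only the arc $e$. The main task is to pass between $\mu$ and $\widetilde\mu$. This is the step that [19] performs by duplication.

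### 5.2 Forest Transport

Fix a direction $s\in\{+1,-1\}$. For $0\le t\le\tau$, let
$$\rho_t=\begin{cases}1+t(\chi-p),&s=+1,\\ 1+(\tau-t)(\chi-p),&s=-1.\end{cases}$$
Then $\frac12\le\rho_t\le2$. The distribution $\rho_t\mu$ runs from $\mu$ to $\widetilde\mu$ if $s=+1$, and from $\widetilde\mu$ to $\mu$ if $s=-1$.

For an arc set $S$, define the *force* on an arc $(x,y)\in E$ by
$$\alpha_S(x,y)=s\,\big(\mathbb I\{u\leadsto_Sx\}-\mathbb I\{v\leadsto_Sx\}\big)\,(\omega_{yu}-\omega_{xu}).$$
By (E2), $\alpha_\phi(f)=\alpha_{\phi+f}(f)$ for every extension. Also by (E2), the forces on the cycle of a unicyclic set sum to zero. A forest $\phi$ has two kinds of moves.

* **Cut.** Each $f\in\phi$ is removed at rate $\alpha_\phi(f)_-$.
* **Link.** For each extension $(\phi,f)$, the arc $f$ is added at rate $a_f\,\alpha_\phi(f)_+$. If this closes a cycle $C$, one arc $f'\in C$ is removed at once, with probability proportional to $\alpha_{\phi+f}(f')_-$.

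The last choice is well defined, since $f$ has positive force and the forces on $C$ sum to zero. Let $\lambda(\phi)$ be the total rate of the moves at $\phi$. Let $QF(\phi)$ be the sum, over these moves, of the rate times the expected change in $F$.

**Lemma 5.1.** *Every function $F$ on forests satisfies $\mathbb E\,QF=s\,\mathrm{Cov}(F,\chi)$. Moreover, under $\mu$ the moves add or remove arcs at a mean rate of at most $T_{uu}+T_{vu}$.*

*Proof.* For a unicyclic set $S$ with cycle $C$, define $F(S)$ as the average of $F(S-f)$ over $f\in C$ with weights $\alpha_S(f)_-$. If all these weights vanish, define it arbitrarily. Applying Theorem 4.1 with $j=u$ and $i\in\{u,v\}$ gives
$$s\,\mathrm{Cov}(F,\chi)=\frac1Z\sum_{(\phi,f)}a(\phi+f)\,\big(\alpha_\phi(f)_+-\alpha_\phi(f)_-\big)\,\nabla_fF(\phi).$$

The terms with $\alpha_+$ are the contribution of links to $\mathbb E\,QF$. With $S=\phi+f$, a term with $\alpha_-$ equals
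$$\frac{a(S)}{Z}\,\alpha_S(f)_-\,\big(F(S-f)-F(S)\big).$$
For forests $S$, these terms are the contribution of cuts. For each unicyclic $S$, they sum to zero by the definition of $F(S)$. This proves the first claim.

Arcs are added at mean rate $Z^{-1}\sum_{(\phi,f)} a(\phi+f)\,\alpha_\phi(f)_+$. Cuts occur at the corresponding sum of negative parts over extensions that produce forests. Cycle-breaking removals occur at the sum of positive parts over extensions that produce unicyclic sets. This last sum equals the sum of negative parts over the same extensions, since the forces on each cycle cancel. The total mean rate is therefore
$$\frac1Z\sum_{(\phi,f)}a(\phi+f)\,|\alpha_\phi(f)|\le\sum_{x,y}(\omega_{ux}+\omega_{vx})\,a_{xy}\,|\omega_{yu}-\omega_{xu}|=T_{uu}+T_{vu}.\qquad∎$$

Algorithm 1 runs the moves for time $\tau$, with all rates divided by the current density.

> **Algorithm 1: Transport**$(\mathcal G,e,\eta,s,\phi)$
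>
> 1. Compute column $u$ of $\Omega$, then $p$ and $\tau$. Set $t\leftarrow0$.
> 2. If $\lambda(\phi)=0$, return $\phi$.
> 3. Increase $t$ by an exponential random variable of rate $2\lambda(\phi)$. If $t>\tau$, return $\phi$.
> 4. With probability $1/(2\rho_t(\phi))$, apply one move to $\phi$, chosen in proportion to its rate.
> 5. Go to line 2.

**Lemma 5.2.** *If the input of Algorithm 1 has distribution $\rho_0\mu$, the output has distribution $\rho_\tau\mu$. The expected number of arc additions and removals is at most $\tau(T_{uu}+T_{vu})$.*

*Proof.* The algorithm simulates, by thinning, the Markov process whose rates at time $t$ and state $\phi$ are the move rates divided by $\rho_t(\phi)$. The state space is finite and the rates are continuous in $t$. Hence the distribution $\nu_t$ of the process is the unique solution, with the given initial value, of the linear equations
$$\frac{d}{dt}\sum_\phi\nu_t(\phi)F(\phi)=\sum_\phi\frac{\nu_t(\phi)}{\rho_t(\phi)}\,QF(\phi)\qquad\text{for all }F.$$
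For $\nu_t=\rho_t\mu$, the left side is $s\,\mathrm{Cov}(F,\chi)$ and the right side is $\mathbb E\,QF$. These agree by Lemma 5.1, so $\nu_t=\rho_t\mu$.

Since $\nu_t/\rho_t=\mu$, the mean rate of arc changes at every time is the one bounded in Lemma 5.1. ∎

Dividing a probability current by the density to obtain jump rates is a standard device, found for instance in Bell's work [4]. Theorem 4.1 supplies the current.

### 5.3 Edge Insertion

An insertion first transports the forest and then tries to add the new arc.

> **Algorithm 2: Insert-Repair**$(\mathcal G,e,\eta,\phi)$
>
> 1. $\phi\leftarrow$ Transport$(\mathcal G,e,\eta,+1,\phi)$.
> 2. If $\chi(\phi)=1$, add $e$ to $\phi$ with probability $\eta/(1+\eta)$.
> 3. Return $\phi$.

**Theorem 5.3.** *Algorithm 2 maps a sample of $\mu$ to a sample of $\mu^+$, with expected recourse at most $25\,\eta\,\omega_{uu}\Gamma_u$.*

*Proof.* By Lemma 5.2, after line 1 the probability of $\phi$ is proportional to $a(\phi)(1+\eta\chi(\phi))$. On this scale, line 2 leaves each forest without $e$ with weight $a(\phi)$. A forest containing $e$ equals $\phi+e$ for a unique $\phi$ with $\chi(\phi)=1$. It keeps its weight $a(\phi)a_e$ and receives $a(\phi)\eta$ from $\phi$. These are the weights in $\mathcal G^+$.

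Line 2 adds $e$ with probability $\tau p$, so the expected recourse is at most $\tau(p+T_{uu}+T_{vu})$. Now use $\tau\le\eta$, $p\le\omega_{uu}$, $\Gamma_u\ge1$ and Theorem 4.4. ∎

### 5.4 Edge Deletion

A deletion reverses the two steps.

> **Algorithm 3: Delete-Repair**$(\mathcal G,e,\eta,\phi)$
>
> 1. If $e\in\phi$, remove it with probability $\eta/(a_e+\eta)$.
> 2. Return Transport$(\mathcal G,e,\eta,-1,\phi)$.

**Theorem 5.4.** *Algorithm 3 maps a sample of $\mu^+$ to a sample of $\mu$, with expected recourse at most $25\,\eta\,\omega_{uu}\Gamma_u$.*

*Proof.* For each $\phi$ with $\chi(\phi)=1$, line 1 moves weight $\eta\,a(\phi)$ from $\phi+e$ to $\phi$ and leaves weight $a(\phi)a_e$ behind. The result has distribution $\widetilde\mu$, and $e$ is removed with probability $\tau p$. Lemma 5.2 gives the output distribution, and the recourse is bounded as in Theorem 5.3. ∎

When $u$ has no outgoing arc in $\mathcal G$, both algorithms are exactly optimal. In that case the force on $(x,y)$ is either zero or $-s(\omega_{yu}-\omega_{xu})$. Each arc therefore changes in only one direction, and equality holds in (4).

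**Example.** Delete $e=(3,1)$ from the cycle $1\to2\to3\to1$, which has seven forests. After line 1 of Algorithm 3, the forests
$$\emptyset,\qquad\{(1,2)\},\qquad\{(2,3)\},\qquad\{(1,2),(2,3)\}$$
have probabilities $\frac8{28},\frac8{28},\frac8{28},\frac4{28}$. Column 3 of $\Omega$ is $(\frac14,\frac12,1)^\top$, and $\tau=\frac47$. The first and third forests link $(1,2)$ at rate $\frac14$, and the second links $(2,3)$ at rate $\frac12$. These moves carry probability $\frac1{28}$, $\frac1{28}$ and $\frac2{28}$, after which all four forests have probability $\frac14$. The expected recourse is $\frac47$, which equals the marginal distance.

We will need to compare column sums before and after a step. The Sherman–Morrison formula gives $\omega^+_{ij}=\omega_{ij}-\tau\,\omega_{iu}(\omega_{uj}-\omega_{vj})$, and hence

$$|c_j^+-c_j|\le\eta\,c_u\le\eta\,n.\tag{11}$$

**Corollary 5.5.** *In an unweighted digraph, inserting or deleting $(u,v)$ has expected recourse at most*
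$$\min\Big\{25\,c_u^{1/3},\ \ \frac{50}{2+d_u}\min\{n^{1/3},m^{1/5},d_{\max}^{1/2}\}\Big\}.$$
*In an unweighted undirected graph, inserting or deleting an edge has expected recourse at most $57$.*

*Proof.* For the first claim, use $\omega_{uu}N_u^{1/3}=\omega_{uu}^{2/3}c_u^{1/3}$, inequality (3) and $N_u\le n$.

To insert an undirected edge, first insert $(u,v)$, at which point $c_u=1$. Then insert $(v,u)$, at which point $c_v\le2$ by (11). The total is at most $25(1+2^{1/3})<57$. A deletion passes through the same digraphs in reverse. ∎

### 5.5 Batch Updates and Algorithm Details

**Batch updates.** Processing $k$ updates one after another gives the bound $O(kn^{1/3})$. We do better by changing all $k$ weights gradually, because the column sums of any one digraph add up to only $n$.

**Theorem 5.6.** *Let two unweighted digraphs on the same $n$ nodes differ in $k\ge1$ arcs. A uniform forest of the first can be turned into a uniform forest of the second with expected recourse at most $300\,n^{1/3}k^{2/3}$.*

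*Proof.* Use $M=nk$ rounds. In each round, move the weight of each of the $k$ arcs by $\eta=1/M$ toward its final value, using Algorithm 2 or 3. The final forest is uniform by Theorems 5.3 and 5.4.

Let $k_u$ be the number of changing arcs with tail $u$. Consider a step of round $i$ on one of them, and put $\ell_i=\min\{i,M+1-i\}$. Throughout this round, every changing arc has weight at least $(\ell_i-1)/M$. Since $k_u\le M$, we have $2+d_u\ge k_u\ell_i/M$. By (3),
$$\omega_{uu}\le\frac{2M}{k_u\ell_i}.$$

Let $c_u^{(i)}$ be the column sum at the start of the round. By (11), $c_u\le c_u^{(i)}+1$ throughout the round. Each step costs at most $25M^{-1}\omega_{uu}^{2/3}c_u^{1/3}$ in expectation, so the round costs at most
$$25\cdot2^{2/3}M^{-1/3}\ell_i^{-2/3}\sum_uk_u^{1/3}\big(c_u^{(i)}+1\big)^{1/3}.$$
We have $k_u^{1/3}\le k_u^{2/3}$, so Hölder's inequality bounds the last sum by $k^{2/3}(2n)^{1/3}$. The round therefore costs at most $50M^{-1/3}\ell_i^{-2/3}n^{1/3}k^{2/3}$. Finally, $\sum_{i=1}^M\ell_i^{-2/3}\le6M^{1/3}$. ∎

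**Algorithm details.** We assume exact real arithmetic and access to uniform and exponential random variables. Between updates, only the digraph and the forest are stored.

A call to Transport solves one linear system in $I+L$. An arc has nonzero force only if its tail lies on the path from $u$ or from $v$ to its root. Thus links occur at no more than two roots, and one pass through lines 2–5 takes $O(n)$ operations. Line 4 applies a move with probability at least $\frac14$, so the expected number of passes is $O(n^{1/3})$. A single update thus takes one linear solve and $O(n^{4/3})$ further operations in expectation. A batch makes $nk^2$ calls to Transport.

## 6 Lower Bounds

In this section we show that the exponents above cannot be improved. By (4), it suffices to find nearby digraphs whose uniform forests have a large marginal distance.

### 6.1 Construction

Fix an integer $K\ge1$ and let $b=12K^2$. The digraph $\mathcal H_K$ has a node $u$ and layers $B_1,\dots,B_{2K}$. Each layer $B_\ell$ consists of two halves $B_\ell^0$ and $B_\ell^1$ of $b$ nodes each. Its arcs are the following.

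* For $\ell<2K$ and $\sigma\in\{0,1\}$, it has all arcs from $B_\ell^\sigma$ to $B_{\ell+1}^\sigma$, and all arcs from $B_{\ell+1}^\sigma$ to $B_\ell^{1-\sigma}$.
* Every node of $B_{K+1},\dots,B_{2K}$ has an arc to $u$.

Thus a node in a layer has $b$ arcs to each adjacent layer, and $u$ has no outgoing arc. Fix $v\in B_1$, and let $\mathcal H_K^+$ result from inserting $e=(u,v)$. It has at most $49K^3$ nodes, at most $1152K^5$ arcs, and out-degrees at most $25K^2$.

**Lemma 6.1.** *The uniform forests of $\mathcal H_K$ and $\mathcal H_K^+$ have marginal distance at least $K/144$.*

*Proof.* Use the notation of Section 5.1 with $\mathcal G=\mathcal H_K$ and $\eta=1$. Arcs other than $e$ have the same probabilities under $\mu^+$ and $\widetilde\mu$, since line 1 of Algorithm 3 changes only $e$. As $u$ is always a root, $\chi=1-\widehat\omega_{vu}$. By (10) and (6), the marginal distance is at least $\tau T_{vu}\ge T_{vu}/2$. It remains to show that $T_{vu}\ge K/72$.

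*Row $v$.* Put $\pi_\ell=\sum_{x\in B_\ell}\omega_{vx}$. Let $\kappa_\ell=1$ for $\ell\le K$ and $\kappa_\ell=2$ for $\ell>K$. Summing (2) over $y\in B_\ell$ gives
$$\kappa_\ell\pi_\ell+b\sum_{\ell'}(\pi_\ell-\pi_{\ell'})=\mathbb I\{\ell=1\},$$
where $\ell'$ runs over the layers adjacent to $\ell$. Adding all these equations gives $\sum_\ell\kappa_\ell\pi_\ell=1$. Adding those with index above $\ell$ gives
$$b(\pi_\ell-\pi_{\ell+1})=\sum_{\ell'>\ell}\kappa_{\ell'}\pi_{\ell'}\in[0,1].$$
Hence $\pi_1$ is the largest value. Since $\sum_\ell\kappa_\ell=3K$, we get $\pi_1\ge1/(3K)$. For every $\ell$ it follows that
$$\pi_\ell\ge\frac1{3K}-\frac{2K}{b}=\frac1{6K}.$$

*Column $u$.* By symmetry, $\omega_{xu}$ takes a common value $H_\ell$ on $B_\ell$. Equation (2) with $i=v$ and $y=u$ gives $H_1=\sum_{\ell>K}\pi_\ell\ge\frac16$. For $\ell\le K$, adding (1) over one node from each of the first $\ell$ layers gives
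$$b(H_{\ell+1}-H_\ell)=H_1+\dots+H_\ell.$$
In particular $H_1\le\dots\le H_{K+1}$, so the right side is at least $\ell/6$.

Counting only the arcs from $B_\ell$ to $B_{\ell+1}$ with $\ell\le K$, we conclude that
$$T_{vu}\ge\sum_{\ell=1}^K\pi_\ell\,b\,(H_{\ell+1}-H_\ell)\ge\frac1{36K}\sum_{\ell=1}^K\ell\ge\frac K{72}.\qquad∎$$

### 6.2 Optimality of the Recourse

Given bounds $n\ge2$, $m$ and $d_{\max}$, take the largest $K$ for which $\mathcal H_K^+$ fits, and pad it with isolated nodes. If no $K$ fits, insert one arc into an empty digraph, which gives marginal distance $\frac12$. Lemma 6.1 then shows that one update can require expected recourse at least a constant times $\min\{n^{1/3},m^{1/5},d_{\max}^{1/2}\}$. This matches Corollary 5.5.

Disjoint copies give the bound for batches.

**Theorem 6.2.** *For $n\ge2$ and $1\le k\le n$, there are two unweighted digraphs on $n$ nodes, differing in at most $k$ arcs, whose uniform forests have marginal distance at least $n^{1/3}k^{2/3}/1152$. Hence the optimal worst-case expected recourse for a batch of at most $k$ updates is $\Theta(n^{1/3}k^{2/3})$.*

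*Proof.* Suppose that $n\ge64k$, and let $K=\lfloor(n/(64k))^{1/3}\rfloor\ge\frac18(n/k)^{1/3}$. Take $k$ disjoint copies of $\mathcal H_K$, pad with isolated nodes, and insert $e$ in every copy. A uniform forest restricts to a uniform forest on each copy. By Lemma 6.1, the marginal distance is at least $kK/144\ge n^{1/3}k^{2/3}/1152$.

Suppose that $n<64k$. Compare the empty digraph with a directed path of $\min\{k,n-1\}\ge k/2$ arcs. Every subset of the path is a forest, so each arc has probability $\frac12$. The marginal distance is at least $k/4\ge n^{1/3}k^{2/3}/16$.

The last claim follows from (4) and Theorem 5.6. ∎

The updates can alternate between the two digraphs forever, and (4) applies at every step. The bound thus holds in the amortized sense, whatever the algorithm stores or computes. In particular, keeping the parent pointers of a uniform forest explicitly requires at least a constant times $n^{1/3}$ pointer changes per update, in expectation, on such a sequence. The lists of [19] are not subject to this bound, because they change the multiplicities of their forests.

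The digraphs above have no pair of opposite arcs. The lower bound therefore persists when forests are compared as sets of unoriented edges, where one exchange suffices in the undirected case.

## 7 Conclusions

We determined how much a uniform spanning converging forest must change when its digraph evolves. The worst-case expected recourse is $\Theta(n^{1/3})$ for one update and $\Theta(n^{1/3}k^{2/3})$ for a batch of $k\le n$ updates, while on undirected graphs it is constant per update. The upper bounds come from a covariance identity and are attained by explicit algorithms guided by a column of the forest matrix.

Two questions remain open. The first is whether the optimal recourse can be achieved in sublinear time per update. The second is how far the recourse can be reduced if a constant total variation error is allowed, since our lower bound uses the exact arc probabilities.
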